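\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent{\bf Proof} }
\DeclareMathOperator*{\res}{res}
\begin{document}
\title{Divergent Spectral Expansions for M/G/1 Waiting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A G/G/1 queue with bounded service times has a meromorphic waiting time transform. Wenocur showed, under hypotheses on its poles and on its size along circles, that its residues sum to the tail probability at every $t>0$. We show that smoothness cannot replace these hypotheses. For each load in $(0,1)$ we construct an M/G/1 queue with a $C^\infty$ service density on $[0,1]$ whose partial sums, ordered by the moduli of the poles, tend to infinity in absolute value for almost every $t\in(0,1/400)$. At those times no subsequence converges.

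The length of this interval is optimal up to the constant: for every stable queue with service times at most $b$, some subsequence converges for all $t>b/7$.
\end{abstract}
\subjclass{Primary 60K25; Secondary 30D15, 44A10}
\keywords{G/G/1, Waiting Times, Residue Series, Minimum Modulus}
\maketitle

\section{The Waiting Time and Its Spectral Sums}

Consider a stable G/G/1 queue with i.i.d.\ interarrival times $X$ and independent i.i.d.\ service times $Y$. Its stationary waiting time $V$ has the same law as $(V+Y-X)^+$. We assume throughout that
\begin{equation}\label{bdef}
0<b=\operatorname{ess\,sup}(Y-X)<\infty .
\end{equation}
The number $b$ is at most the largest service time, with equality for Poisson arrivals. The Wiener-Hopf factorization (Feller \cite{feller}, Chapter XII) gives
\begin{equation}\label{ladder}
\psi(\theta)={\mathcal E}[e^{-\theta V}]=\frac{1-p}{D(-\theta)},\qquad
D(\zeta)=1-\int e^{\zeta s}\,\Pi(ds).
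\end{equation}
Here $\Pi$ is the strict ascending ladder height law of the walk with steps $Y-X$. It has mass $p<1$, and its support lies in $[0,b]$ and contains $b$. Hence $\psi$ is meromorphic, with poles in the left half plane. We study the {\it spectral sums}
\begin{equation}
S_r(t)=-\sum_{0<|z|<r}\ \res_{\theta=z}\ \psi(\theta)e^{\theta t}\theta^{-1}.
\end{equation}

Wenocur \cite[Theorem 2.6]{wenocur} proved that the residue series converges to $P\{V>t\}$ for all $t>0$. He assumes that the poles follow one logarithmic curve, that the residues obey a bound, and that the left side of the characteristic equation stays away from zero on a sequence of semicircles. Among the remaining difficulties he lists the slow convergence for small $t$ and queues with more complicated root patterns.

Kuznetsov and Peng \cite{kp} treat L\'evy processes with bounded positive jumps. Their product formula needs no regularity, while their residue series for scale functions is proved for L\'evy measures whose worst singularity is at the end of the support. Related series for delay equations are studied by Verduyn Lunel \cite{vl}. The closest divergence results known to us are those of Sedletskii \cite{sed}, where the kernel vanishes to finite order at an endpoint and the expanded function ranges over a class such as $L^p$ or $C$. In our example the kernel is smooth, the expanded function is the tail itself, and every subsequence diverges.

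We mostly use the variable $\zeta=-\theta=x+iy$. The Green function of the right half plane is
\[
G(\zeta,w)=\log\Bigl|\frac{\zeta+\overline w}{\zeta-w}\Bigr|
=\frac12\log\Bigl(1+\frac{4x\,\Re w}{|\zeta-w|^2}\Bigr).
\]
For a positive measure $\nu$ with support in $x>0$, put
\[
G_\nu(\zeta)=\int G(\zeta,w)\,\nu(dw),\qquad
\Lambda_\nu(\zeta)=\int\frac{2\,\Re w}{|\zeta-w|^2}\,\nu(dw).
\]
Off the support of $\nu$ we have
\begin{equation}\label{green}
0\le G_\nu\le x\Lambda_\nu,\qquad |\nabla G_\nu|\le\Lambda_\nu,\qquad
\partial_xG_\nu(iy)=\Lambda_\nu(iy).
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Divergence and Convergence Results}

\begin{thm}\label{main}
Let $0<\rho<1$ and $t_0=1/400$. There is a probability density $f\in C^\infty({\mathbb R})$ with support $[0,1]$ for which the M/G/1 queue with service density $f$ and load $\rho$ has the following property. For almost every $t\in(0,t_0)$ there is an $r(t)$ such that
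\begin{equation}
|S_r(t)|\ge\exp\{2(t_0-t)\sqrt r\}\qquad\text{for all } r\ge r(t).
\end{equation}
\end{thm}

For arrival rate $\lambda$, the Pollaczek-Khinchine formula reads
\[
\psi(-\zeta)=-\frac{(1-\rho)\zeta}{\Phi(\zeta)},\qquad
\Phi(\zeta)=\lambda\int e^{\zeta s}f(s)\,ds-\lambda-\zeta .
\]
Thus $S_r(t)/(1-\rho)$ is the sum of the residues of $e^{-\zeta t}/\Phi(\zeta)$ at the zeroes of $\Phi$ with $x>0$ and $|\zeta|<r$.

We will make $\Phi$ exponentially small along two staggered rows of vertical slits, which together meet every large circle. Each slit carries a cluster of zeroes. Their residues are very large, and cancel only when the whole cluster is summed. The next proposition, proved in Sections \ref{compSec}--\ref{rootSec}, records what is needed. The rows are labelled by their {\it depth} $h\in\{4,10\}$, and we put $y_4=\pi$ and $y_{10}=0$.

\begin{prop}\label{structure}
For each $\rho\in(0,1)$ there are a probability density $f\in C^\infty({\mathbb R})$ with support $[0,1]$ and a number $L\in(\pi/2,\pi)$ with the following property. At load $\rho$, the zeroes of $\Phi$ in $x>0$ consist of clusters ${\mathcal Z}_{h,j}$, $j\ge j_0$, in the upper half plane, their conjugates, and a remainder, such that:
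\begin{enumerate}
\item[(a)] The residues of $e^{-\zeta t}/\Phi(\zeta)$ over the remainder are absolutely summable for every $t>0$.
\item[(b)] ${\mathcal Z}_{h,j}$ consists of $n=n(h,j)=O(j)$ simple zeroes with distinct moduli. The least and greatest moduli are $\pi j^2+(y_h\mp L+o(1))j$.
\item[(c)] Let $\Sigma_{h,j,k}(t)$ be the sum of the residues at the $k$ smallest points of ${\mathcal Z}_{h,j}$. Uniformly for $0<k<n$ and $0\le t\le t_0$,
\[
\log|\Sigma_{h,j,k}(t)|=h(t_0-t)j+o(j),\qquad
\frac{d}{dt}\arg\Sigma_{h,j,k}(t)=-\pi j^2+O(j).
\]
\item[(d)] For both depths and $0\le t\le t_0$, the complete sums satisfy
\[
\Sigma_{h,j,n}(t)=O(\exp\{(4(t_0-t)-c)j\}).
\]
\end{enumerate}
\end{prop}

\noindent{\bf Proof of Theorem \ref{main}}
By (c), for $0<k<n$ the inequality
\begin{equation}\label{realpart}
|\Re\Sigma_{h,j,k}(t)|\ge j^{-3}|\Sigma_{h,j,k}(t)|
\end{equation}
fails only on $O(j^2)$ subintervals of $[0,t_0]$, each of length $O(j^{-5})$. There are $O(j)$ pairs $(h,k)$ for each $j$. By the Borel-Cantelli lemma, almost every $t\in(0,t_0)$ satisfies (\ref{realpart}) for all large $j$ and all such pairs. Fix such a $t$.

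Say that $r$ {\it splits} a cluster if the disc $|\zeta|<r$ contains some but not all of its points. We have $\pi(j+1)^2=\pi j^2+(2\pi+o(1))j$ and $\pi/2<L<\pi$. By (b), every large $r$ therefore splits at least one cluster, and at most one of each depth. Split clusters have $j=\sqrt{r/\pi}+O(1)$, and complete ones have $j\le\sqrt{r/\pi}+O(1)$.

Let ${\mathcal Z}_{h,j}$ be the deepest split cluster. By (c) and (\ref{realpart}), it and its conjugate contribute a term of modulus $\exp\{h(t_0-t)j+o(j)\}$. A second split cluster, if there is one, contributes exponentially less by (c). So do the complete clusters, by (d), and the remainder contributes $O(1)$. Hence
\[
\liminf_{r\to\infty}r^{-1/2}\log|S_r(t)|\ge 4\pi^{-1/2}(t_0-t)>2(t_0-t).\qed
\]

The next theorem shows that such divergence is confined to a fixed fraction of $b$.

\begin{thm}\label{upper}
For every stable G/G/1 queue satisfying (\ref{bdef}) there are radii $r_n\to\infty$ such that
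\begin{equation}\label{circle}
|\psi(\theta)|\le\exp\{b|\Re\theta|/7\}\qquad\text{for }|\theta|=r_n .
\end{equation}
For every $t>b/7$, the sums $S_{r_n}(t)$ converge to $(P\{V>t\}+P\{V\ge t\})/2$.
\end{thm}

\pf The entire function $e^{-b\zeta}D(\zeta)$ is bounded in $x\ge0$, and $|D(iy)|\ge1-p$. Its canonical factorization (Duren \cite{duren}, Chapter 11) has no exponential factor, because $x^{-1}\log|D(x)|\to b$ as $x\to\infty$. Therefore the zeroes $w$ of $D$ satisfy $\sum\Re w/|w|^2<\infty$, and
\begin{equation}\label{factor}
\log|D(\zeta)|\ge\log(1-p)+bx-\sum_wG(\zeta,w)\qquad(x>0).
\end{equation}
Define
\begin{equation}\label{Nw}
N_w(r)=\sup\{G(\zeta,w)/x:\ |\zeta|=r,\ 0\le\arg\zeta<\pi/2\}.
\end{equation}

Let $\epsilon>0$. Since $|D|\le2\exp(bx^+)$, Jensen's formula gives arbitrarily large $R$ for which at most $(1+2\epsilon)bR/\pi$ zeroes lie in $|w|\le(1+\epsilon)R$. Apart from one simple real zero, they occur in conjugate pairs. We estimate $\int_0^R\sum_wN_w(r)\,dr$ with Lemma \ref{avg}.

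The zeroes in this disc with $\Im w\ge0$ contribute at most $(1+2\epsilon)\kappa bR+O(1)$, where $\kappa<1.13$. Those with $\Im w<0$ contribute at most $C\sum\Re w/|w|$, which is $o(R)$ by dominated convergence. A zero outside the disc has $N_w(r)\le C_\epsilon\Re w/|w|^2$ for $r\le R$, so these zeroes also contribute $o(R)$.

Since $1.13<8/7$, taking $\epsilon$ small shows that $\sum_wN_w(r)\le8b/7$ for an unbounded set of $r$. For these radii, (\ref{ladder}), (\ref{factor}) and conjugate symmetry give (\ref{circle}) when $\Re\theta<0$. Elsewhere $|\psi|\le1$.

By the inversion formula (Widder \cite{widder}, Chapter II), the integral of $\psi(\theta)e^{\theta t}/(2\pi i\theta)$ from $1-iT$ to $1+iT$ tends to $(P\{V<t\}+P\{V\le t\})/2$. Close the contour to the left along $|\theta|=r_n$. For $t>b/7$ the arc contributes $O(1/r_n)$ by (\ref{circle}), and the enclosed residues add up to $1-S_{r_n}(t)$. \qed

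\medskip\noindent{\bf Remark}
Apply the last paragraph to the queue of Theorem \ref{main}, which has $b=1$. It shows that no sequence of circles with radii tending to infinity carries a bound $|\psi(\theta)|\le C\exp(a|\Re\theta|)$ with $a<1/400$. So (\ref{circle}) is also sharp up to the constant. The argument in \cite{wenocur} uses such a bound with $a=0$.

\section{A Periodic Comparison Function}\label{compSec}

The idea of making a function small on a disconnected set that meets every circle comes from Hayman's work on the minimum modulus \cite{hayman}. We need a half plane version that is compatible with a probability transform. In this section $z=x+iy$. Define the slits
\[
I_h=\{h+iy:\ |y-y_h|\le L\},\qquad
{\mathcal I}=(I_4\cup I_{10})+2\pi i{\mathbb Z},
\]
and the rectangle ${\mathcal R}=\{6\le x\le11,\ |y|\le\pi\}$.

\begin{lem}\label{model}
There are an $L\in(\pi/2,1.8)$ and a $2\pi i$-periodic positive measure $\mu$ on ${\mathcal I}$ with the following properties. The function $v=x-G_\mu$ is continuous on $x\ge0$, vanishes on ${\mathcal I}$ and on $x=0$, and is positive elsewhere. Moreover:
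\begin{enumerate}
\item[(a)] $\Lambda_\mu(iy)\le0.9972$ for all $y$;
\item[(b)] $v\ge0.015x$ on $\partial{\mathcal R}$;
\item[(c)] $v\ge0.04(x-h)$ when $|x-h|\le1$, for $h=4,10$.
\end{enumerate}
\end{lem}

\pf Let $x-v$ be the bounded periodic solution of the Dirichlet problem in $\{x>0\}\setminus{\mathcal I}$ with boundary values $x$. Then $v$ is continuous, and it is positive in this domain by the minimum principle. Hence $v$ is subharmonic in $x>0$. Put $\mu=\Delta v/2\pi$. The bounded superharmonic function $x-v$ vanishes on $x=0$, so it equals $G_\mu$ by the Riesz decomposition (see \cite{ransford}).

We bound $v$ from below by an explicit function. Let
\[
g(z)=|\Re\operatorname{arccosh}(2\cosh z-1)|.
\]
This function is continuous, $2\pi i$-periodic and even in $x$. It vanishes on $\{x=0,\ \cos y\ge0\}$ and is harmonic elsewhere. Since $g-|x|\to\log2$ as $|x|\to\infty$, the minimum principle and direct substitution give
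\begin{equation}\label{g1}
g(z)\ge|x|,\qquad g(x\pm i\pi)=\operatorname{arccosh}(2\cosh x+1)\ge|x|+\log2 .
\end{equation}
For $x\ge4$ the derivative of $\operatorname{arccosh}(2\cosh z-1)$ is $(1+1/\cosh z)^{1/2}$. This differs from $1$ by at most $1/(2\sinh x-1)\le1.02e^{-x}$. Therefore
\begin{equation}\label{g2}
|\partial_xg-1|\le1.02e^{-x},\qquad |g-x-\log2|\le1.02e^{-x}\qquad(x\ge4).
\end{equation}
Set
\[
g_h(z)=g(z-iy_h+h)-g(z-iy_h-h),\qquad v_0=x-0.0241\,g_4-0.474\,g_{10}.
\]
From (\ref{g1}) and (\ref{g2}) we obtain the following bounds. The first two rows refer to $L=\pi/2$.
\[
\begin{array}{|c|c|c|c|}\hline
\text{Set}&g_4&g_{10}&v_0\\ \hline
I_4&\ge8.6927&\ge7.9974&\le-0.0002\\ \hline
I_{10}&\ge7.9974&\ge20.6931&\le-0.001\\ \hline
\partial{\mathcal R}&\le8.694&\le2x+0.02&\ge0.052x-0.22\\ \hline
x=0&\partial_xg_4\le2.0374&\partial_xg_{10}\le2.0001&\partial_xv_0\ge0.0028\\ \hline
\end{array}
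\]
By continuity we may fix $L\in(\pi/2,1.8)$ so that $v_0\le0$ on ${\mathcal I}$. Then $v-v_0$ is bounded, harmonic off ${\mathcal I}$, nonnegative on ${\mathcal I}$ and zero on $x=0$. So $v\ge v_0$.

The third row now gives (b). The fourth gives (a), since $\partial_xv(iy)=1-\Lambda_\mu(iy)$. By (b), $v\ge0.09$ on the line $x=6$. The minimum principle then yields $v\ge0.045(x-4)$ for $4\le x\le6$, and also $v\ge x-10$ for $x\ge10$. This proves (c). \qed

\subsection{Nodes on a Slit}
Fix $h$ and put $z(\vartheta)=h+iy_h-iL\cos\vartheta$. As $\vartheta$ runs from $0$ to $\pi$, this point climbs $I_h$. The function $v(z(\vartheta))$ is $2\pi$-periodic, vanishes for real $\vartheta$, and is positive and harmonic for small $\Im\vartheta>0$. By reflection,
\[
v(z(\vartheta))=m\,\Im\Theta(\vartheta)\qquad\text{for small }\Im\vartheta\ge0,
\]
where $\Theta$ is analytic in a strip about the real axis and real on the axis. Hopf's lemma gives $\Theta'>0$ there. We choose the constant $m>0$ so that $\Theta(\vartheta+2\pi)=\Theta(\vartheta)+2\pi$.

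Let ${\mathcal N}_h\subset{\mathcal N}_h'$ be the filled ellipses that are the images of $|\Im\vartheta|\le s_0$ and $|\Im\vartheta|\le2s_0$. Take $s_0$ so small that $\Re\Theta'\ge c$ on the larger strip and ${\mathcal N}_h'$ lies within distance $1$ of $I_h$.

The function $\Xi(\vartheta)=\Theta(\vartheta)-\Theta(-\vartheta)$ increases from $0$ to $2\pi$ on $[0,\pi]$. Adding the normal derivatives of $v$ on the two sides of $I_h$ shows that $\mu$ restricted to $I_h$ is the image of $m\,d\Xi/2\pi$. For $n=\lceil mj\rceil$ define
\begin{equation}\label{Tdef}
T_n(z(\vartheta))=e^{-in\Theta(\vartheta)}+e^{-in\Theta(-\vartheta)} .
\end{equation}
The right side is even and $2\pi$-periodic, so $T_n$ is analytic on ${\mathcal N}_h'$. Also
\begin{equation}\label{Tmod}
|T_n(z(\vartheta))|=e^{nv(z(\vartheta))/m}\,|1+e^{in\Xi(\vartheta)}|,\qquad
\Im\Xi(\vartheta)\ge c\,\Im\vartheta
\end{equation}
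for $0\le\Im\vartheta\le2s_0$.

Hence $T_n$ has exactly $n$ zeroes, all simple, which we call {\it nodes}. They are the points of $I_h$ at which $n\Xi$ is an odd multiple of $\pi$. As $j\to\infty$, their counting measure divided by $j$ converges weakly to $\mu$ on $I_h$. Moreover $j^{-1}\log|T_n|\to v$ uniformly on the boundaries of both ellipses.

\section{The Helper Function and the Service Density}\label{helpSec}

We now place larger and larger copies of the slits along the imaginary axis. Let $J$ be a large integer. Constants in this section do not depend on $J$. Put
\[
\phi_j(z)=i\pi j^2+jz,\quad \ell=\ell(y)=(J^2+|y|/\pi)^{1/2},\quad
\delta=5\cdot10^{-5},\quad\gamma=\delta/4 .
\]
Note that $0.9972=1-t_0-6\delta$.

{\it Cell} $j$ consists of the images under $\phi_j$ of the nodes of both slits. It has $O(j)$ points $w$, each with $4j\le\Re w\le10j$ and $|\Im w-\pi j^2|\le5j$. Let $\nu$ be the counting measure of all cells $j\ge J$ and their conjugates.

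\begin{lem}\label{potential}
There is a constant $A$ such that the following hold for all large $J$.
\begin{enumerate}
\item[(a)] $j^{-1}G_\nu(\phi_j(z))\to G_\mu(z)$ as $j\to\infty$, uniformly on compact subsets of $\{\Re z\ge0\}\setminus{\mathcal I}$.
\item[(b)] $\Lambda_\nu\le1-t_0-4\delta$ for $0\le x\le2\gamma\ell$.
\item[(c)] $\Lambda_\nu\le\delta$ for $x\ge A\ell$.
\end{enumerate}
\end{lem}

\pf Let $\nu_j$ be the image of $\nu/j$ under $\phi_j^{-1}$. Then $j^{-1}G_\nu\circ\phi_j=G_{\nu_j}$ and $\Lambda_\nu\circ\phi_j=\Lambda_{\nu_j}$. For fixed $l$ we have $\phi_j^{-1}\phi_{j+l}(z)\to z+2\pi il$. So the part of $\nu_j$ coming from cell $j+l$ converges to the corresponding period of $\mu$, and its support approaches ${\mathcal I}$.

For bounded $z$ and large $|l|$, the points of cell $j+l$ are at least $|l|(2j+l)$ away from $\phi_j(z)$. That cell thus adds $O(l^{-2})$ to $\Lambda_{\nu_j}(z)$. The conjugate cells add $O(\sum_kk^2(j^2+k^2)^{-2})=O(1/j)$. With (\ref{green}) this proves (a), and also $\Lambda_{\nu_j}\to\Lambda_\mu$ in the same sense.

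By Lemma \ref{model}(a), for any one value of $J$ we have $\Lambda_\nu(iy)\le1-t_0-5\delta$ outside a bounded interval. Increasing $J$ decreases $\Lambda_\nu$ and sends it to zero uniformly on that interval. So for large $J$ the bound holds for all $y$.

Next, every point $w$ of cell $k$ or its conjugate satisfies $|iy-w|\ge2\ell$. If $k\ge\ell/2$, this follows from $\Re w\ge4k$. If $k<\ell/2$, then $J<\ell/2$, so $|y|\ge3\pi\ell^2/4$, while $|\Im w|\le\pi\ell^2/4+5\ell/2$. Hence $|\zeta-w|\ge(1-\gamma)|iy-w|$ for $0\le x\le2\gamma\ell$. Since $(1-\gamma)^{-2}\le1+\delta$, (b) follows.

Finally let $x\ge A\ell$ with $A\ge60$. Cells $k>3\ell$ have $|\zeta-w|\ge k^2$ and contribute $O(1/J)$ in all. In the other cells $\Re w\le30\ell\le x/2$, so $|\zeta+\overline w|\le3|\zeta-w|$ and
\[
\frac{2\,\Re w}{|\zeta-w|^2}\le\frac{270}{A}\cdot\frac{2(x+\Re w)}{|\zeta+\overline w|^2}.
\]
The last fraction, summed over all $w$, is the Poisson integral of $\Lambda_\nu(iy)$. It is therefore at most $1$, and (c) follows for large $A$ and $J$. \qed

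\subsection{The Helper Function}
Let $\omega(\zeta)=\Re\,(J+|x|+iy)^{1/4}$. This function is harmonic off the imaginary axis. For large $J$,
\begin{equation}\label{omega}
\tfrac12(J+|\zeta|)^{1/4}\le\omega\le(J+|\zeta|)^{1/4},\qquad|\nabla\omega|\le\delta .
\end{equation}
Define
\begin{equation}\label{udef}
u(\zeta)=\begin{cases}(1-t_0)x-G_\nu(\zeta)-\omega(\zeta),&x\ge0,\\
\delta x-\omega(\zeta),&x\le0.\end{cases}
\end{equation}
By Lemma \ref{potential}(b), the jump of $\partial_xu$ across the imaginary axis lies between $\delta$ and $1$. So $u$ is subharmonic, and Lemma \ref{atom} supplies an entire function $H_0$.

Our helper function is $H(\zeta)=\zeta^2H_0(\zeta)$. It is real on the real axis, and its zeroes in $x>0$ are the points of $\nu$, all simple. The error $\Upsilon=\log|H|-u$ is harmonic in $x>0$ and satisfies
\begin{equation}\label{err}
\begin{gathered}
\Upsilon\le C\log(2+|\zeta|)\quad\text{everywhere},\\
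|\Upsilon|+x|\nabla\Upsilon|\le C\log(2+|\zeta|)\quad\text{for }x\ge2 .
\end{gathered}
\end{equation}
The gradient bound is the interior estimate for harmonic functions.

Let $\Gamma$ be the curve $x=\gamma\ell(y)$, oriented upwards. Within horizontal distance $3$ of $\Gamma$ we have $u\ge4\delta x-\omega$ and $\omega=O(\ell^{1/2})$. Hence $|H|\ge e^{c\ell}$ there when $J$ is large. Put $\lambda=2\rho$ and
\[
Q(\zeta)=\frac1{2\pi i}\int_\Gamma\frac{\xi+\lambda}{H(\xi)}\,\frac{d\xi}{\xi-\zeta}.
\]
Shifting the contour to $\Gamma\pm2$, away from $\zeta$, shows that $Q$ continues analytically across $\Gamma$ from either side. It also shows that, for large $J$,
\begin{equation}\label{Qsmall}
|Q|\le\delta/2,\qquad|Q'|\le\delta/2
\end{equation}
on both closed sides. By the residue theorem, the left branch exceeds the right branch by $(\zeta+\lambda)/H$. Therefore
\[
E(\zeta)=\begin{cases}H(1+Q)&\text{left of }\Gamma,\\
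H(1+Q)+\zeta+\lambda&\text{right of }\Gamma\end{cases}
\]
is entire. It is real on the real axis and has $E(0)=E'(0)=0$.

To the right of $\Gamma$ we have $\omega\le Cx^{1/2}\le x/2$. So (\ref{udef}) and (\ref{err}) give, in the whole plane,
\[
|E(\zeta)|\le(2+|\zeta|)^C\exp\{\max(\delta x,(1-t_0)x)-\omega(\zeta)\}.
\]
By the Paley-Wiener theorem \cite[Theorem 7.3.1]{hormander}, $E(\zeta)=\int e^{\zeta s}f_1(s)\,ds$ for a real $C^\infty$ function $f_1$ supported in $[\delta,1-t_0]$. Fourier inversion and (\ref{omega}) show that $\sup|f_1|\to0$ as $J\to\infty$.

\subsection{The Service Density}
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Let $a_n$ be proportional to $n^{-4/3}$, with $\sum a_n=1$. The sum $\sum a_nU_n$ has mean $1/2$ and moment generating function
\[
K(\zeta)=\prod_{n\ge1}\frac{e^{a_n\zeta}-1}{a_n\zeta}.
\]
Each factor has modulus at most $e^{a_nx^+}\min(1,2/|a_n\zeta|)$. With Cauchy's estimate this gives
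\begin{equation}\label{Ksmall}
|K(\zeta)|+|K'(\zeta)|\le C\exp\{x^+-c|\zeta|^{3/4}\}.
\end{equation}
So the sum has a $C^\infty$ density $f_0$. This density is log-concave with support $[0,1]$, and hence positive on $(0,1)$.

We also have $K'/K=\sum a_nq(a_n\zeta)$, where $q(w)=(1-e^{-w})^{-1}-w^{-1}$. For $\Re w>0$,
\[
\Re q(w)=\tfrac12+\sum_{l\ne0}\Re\,(w-2\pi il)^{-1}>0,
\]
and $q(w)\to1$ uniformly as $\Re w\to\infty$. Therefore
\begin{equation}\label{Klog}
\Re(K'/K)\ge1-o(1)\qquad\text{as }x\to\infty,\text{ uniformly in }y.
\end{equation}

Now fix $J$ so large that
\[
f=f_0+f_1/\lambda
\]
is positive on $(0,1)$. Since $E(0)=E'(0)=0$, $f$ is a probability density with mean $1/2$. At arrival rate $\lambda$ the load is $\rho$, and
\begin{equation}\label{Phi}
\Phi=\begin{cases}H(1+Q)+\lambda K-\zeta-\lambda&\text{left of }\Gamma,\\
H(1+Q)+\lambda K&\text{right of }\Gamma.\end{cases}
\end{equation}

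\section{Analysis of the Roots}\label{rootSec}

This section proves Proposition \ref{structure} for the density just constructed. By symmetry we may take $y\ge0$.

\subsection{Roots Away from the Slits}
We show that a large zero of $\Phi$ with $0<x\le\gamma\ell$ or $x\ge A\ell$ satisfies
\begin{equation}\label{tame}
x\ge c|\zeta|^{1/4},\qquad|\Phi'(\zeta)|\ge1 .
\end{equation}

Suppose first that $0<x\le\gamma\ell$. Then $K$ and $K'$ are $o(1)$ by (\ref{Ksmall}), so $H(1+Q)=\zeta+O(1)$. In particular $|H|\ge1$, and (\ref{omega})--(\ref{err}) force $x\ge c|\zeta|^{1/4}$. Hence $\nabla\Upsilon=o(1)$, and Lemma \ref{potential}(b) gives $\Re(H'/H)=\partial_x(u+\Upsilon)\ge2\delta$. By (\ref{Qsmall}),
\[
|\Phi'|=\Bigl|H(1+Q)\Bigl(\frac{H'}H+\frac{Q'}{1+Q}\Bigr)+O(1)\Bigr|\ge\delta|\zeta|-O(1).
\]

Suppose next that $x\ge A\ell$. Then $x\ge c|\zeta|^{1/2}$. Lemma \ref{potential}(c) gives $|H|\ge e^{x/2}$ and $\Re(H'/H)\le1-t_0+2\delta+o(1)$. At a zero we have $\lambda K=-H(1+Q)$, so
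\[
\Phi'=H(1+Q)\Bigl(\frac{H'}H+\frac{Q'}{1+Q}-\frac{K'}K\Bigr).
\]
By (\ref{Klog}), the last factor has real part at most $-t_0+3\delta+o(1)<-t_0/2$. This proves (\ref{tame}).

Since $\Phi$ has exponential type, it has $O(r)$ zeroes in $|\zeta|<r$. So the residues at zeroes satisfying (\ref{tame}) are absolutely summable for every $t>0$.

A large point with $\gamma\ell\le x\le A\ell$ equals $\phi_j(z)$ for some $j$, with $z$ in a fixed compact subset of $\Re z>0$. On such a set $|K\circ\phi_j|\le\exp(-cj^{3/2})$ for large $j$. By (\ref{Phi}) and Lemma \ref{potential}(a), to the right of $\Gamma$ we have
\begin{equation}\label{limit}
j^{-1}\log|\Phi(\phi_j(z))|\to v(z)-t_0\Re z,
\end{equation}
uniformly on compact subsets of $\{\Re z>0\}\setminus{\mathcal I}$. The same limit holds with $H(1+Q)$ in place of $\Phi$.

Thus all other large zeroes lie in the ellipses $\phi_j({\mathcal N}_h)$. Let ${\mathcal Z}_{h,j}$ be the set of zeroes in $\phi_j({\mathcal N}_h)$. Part (a) of the proposition follows.

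\subsection{The Clusters}
Fix $h$ and let $j$ be large. On ${\mathcal N}_h'$ the functions $T_n$ and $(H(1+Q))\circ\phi_j$ have the same zeroes. So the latter equals $T_ne^{j\chi_j}$ with $\chi_j$ analytic. By (\ref{Tmod}) and (\ref{limit}), $\Re\chi_j\to-t_0\Re z$ on $\partial{\mathcal N}_h'$, and hence inside. It follows that, uniformly on ${\mathcal N}_h$,
\begin{equation}\label{local}
\begin{gathered}
\Phi\circ\phi_j=e^{j\chi_j}(T_n+\epsilon_j),\qquad|\epsilon_j|\le\exp(-cj^{3/2}),\\
\Re\chi_j\to-t_0\Re z,\qquad\chi_j'\to-t_0 .
\end{gathered}
\end{equation}

The points of $I_h$ at which $n\Xi$ is a multiple of $\pi$ are at least $cj^{-2}$ apart. Surround each node by a disc of radius $j^{-4}$. Divide $T_n$ by the monic polynomial whose zeroes are the nodes. The quotient has no zeroes, and the logarithm of its modulus is $O(j)$ on $\partial{\mathcal N}_h$, hence throughout ${\mathcal N}_h$. So outside the discs
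\[
|T_n|\ge\exp(-Cj\log j)>|\epsilon_j| .
\]
By Rouch\'e's theorem, $\Phi\circ\phi_j$ has one simple zero in each disc and no others in ${\mathcal N}_h$.

On $I_h$ we have $|\phi_j(z)|=\pi j^2+j\Im z+O(1)$, and this modulus increases with $\Im z$ at a rate of at least $j/2$. So the zeroes have distinct moduli, in the same order as the nodes. This proves part (b).

\subsection{Partial Sums over a Cluster}
All estimates below are uniform for $0<k<n$ and $0\le t\le t_0$. Let $\vartheta_k\in(0,\pi)$ solve $n\Xi(\vartheta_k)=2\pi k$, and put $z_k=z(\vartheta_k)$. Then $|T_n(z_k)|=2$ and $\sin\vartheta_k\ge c/n$. Consider the arc
\[
z=z(\vartheta),\qquad\vartheta=\vartheta_k+i\sigma/n,\qquad|\sigma|\le ns_0 .
\]
It crosses $I_h$ between the $k$th and $(k+1)$st nodes. It lies on a hyperbola, possibly a line, with foci at the ends of $I_h$. Its nearest point to any node is therefore $z_k$, so it misses the discs.

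This arc and the lower part of $\partial{\mathcal N}_h$ form a contour ${\mathcal C}$ enclosing exactly the first $k$ zeroes. By (\ref{local}),
\begin{equation}\label{Sigma}
\Sigma_{h,j,k}(t)=\frac{j\exp\{-j\chi_j(z_k)-t\phi_j(z_k)\}}{2\pi i\,T_n(z_k)}
\oint_{\mathcal C}W(z)\,dz,
\end{equation}
where
\[
W(z)=\frac{T_n(z_k)}{T_n(z)+\epsilon_j(z)}
\exp\{-j[\chi_j(z)-\chi_j(z_k)+t(z-z_k)]\}.
\]
The factor in front of the integral has modulus $\exp\{h(t_0-t)j+o(j)\}$. Its argument has $t$-derivative $-\pi j^2+O(j)$. Part (c) therefore follows from the next lemma.

\begin{lem}\label{cut}
For large $j$, the function $\Psi(t)=n(L\sin\vartheta_k)^{-1}\oint_{\mathcal C}W\,dz$ satisfies $c\le|\Psi(t)|\le C$ and $|\Psi'(t)|\le C$.
\end{lem}

\pf We first bound $W$ on the arc and on all of $\partial{\mathcal N}_h$. The factor $|1+e^{in\Xi}|$ in (\ref{Tmod}) is bounded below there. For small $\sigma\ge0$ this holds because $n\Xi=2\pi k+O(\sigma)$. For larger $\sigma$, and on $\partial{\mathcal N}_h$, it holds because $\Im\Xi\ge c\,\Im\vartheta$. For $\sigma<0$, replace $\vartheta$ by $-\vartheta$. Hence $|T_n|\ge ce^{jv}$.

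The exponent in $W$ equals $j(t_0-t+o(1))(z-z_k)$. On the same set $|z-z_k|\le Cv(z)$, and Lemma \ref{model}(c) gives $(t_0-t)(\Re z-h)\le v(z)/16$. Therefore
\begin{equation}\label{Wbound}
|W(z)|\le Ce^{-jv(z)/2}.
\end{equation}
On $\partial{\mathcal N}_h$ we have $v\ge c$, so that part of ${\mathcal C}$ adds $O(e^{-cj})$ to both $\Psi$ and $\Psi'$. On the arc, $dz=-Ln^{-1}\sin\vartheta\,d\sigma$. Thus
\begin{equation}\label{Psi}
\pm\Psi(t)=\int_{-ns_0}^{ns_0}W\cdot
\Bigl(\cosh\frac\sigma n+i\cot\vartheta_k\sinh\frac\sigma n\Bigr)d\sigma+O(e^{-cj}).
\end{equation}
On the arc $jv\ge c|\sigma|$, and $\cot\vartheta_k=O(n)$. So the integrand is bounded by $C(1+|\sigma|)e^{-c|\sigma|}$. Differentiating in $t$ multiplies it by $-j(z-z_k)=O(|\sigma|)$. This proves the two upper bounds.

For bounded $\sigma$, Taylor expansion in (\ref{Tdef}) shows that the integrand in (\ref{Psi}) equals
\[
\frac{2e^{\beta\sigma}\,(1+i\sigma n^{-1}\cot\vartheta_k)}
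{e^{\Theta'(\vartheta_k)\sigma}+e^{-\Theta'(-\vartheta_k)\sigma}}+o(1),
\qquad\beta=-\frac{(t_0-t)L\sin\vartheta_k}{m}.
\]
The real part of this fraction is positive for all $\sigma$, and at least $c$ for $|\sigma|\le1$. The part of the integral outside a large fixed interval is uniformly small. Hence $|\Re\Psi|\ge c$ for large $j$. \qed

\medskip
It remains to prove (d). For $h=4$, formula (\ref{Sigma}) with $\partial{\mathcal N}_4$ in place of ${\mathcal C}$ gives the complete sum, and (\ref{Wbound}) supplies the factor $e^{-cj}$. For $h=10$, the contour $\phi_j(\partial{\mathcal R})$ encloses ${\mathcal Z}_{10,j}$ and no other zeroes. On it $|\Phi|\ge e^{cj}$, by (\ref{limit}) and Lemma \ref{model}(b). So the complete sum is $O(e^{-cj})$. This finishes the proof of Proposition \ref{structure}.

\section{Two Auxiliary Results from Potential Theory}

The first lemma averages the Green function over radii, as in the usual proof of Hall's lemma (Duren \cite{duren}, Chapter 12).

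\begin{lem}\label{avg}
Let $\Re w>0$ and let $N_w$ be defined by (\ref{Nw}). Then
\[
\int_0^\infty N_w(r)\,dr\le2\pi\kappa,\qquad\kappa=\frac23+\frac5{2\pi\sqrt3}<1.13 .
\]
If $\Im w<0$, the integral is also at most $C\,\Re w/|w|$, with $C$ absolute.
\end{lem}

\pf Put $N(y)=\sup_{x>0}G(x+iy,1)/x$. The inequality $G(x+iy,1)\le ax$ is equivalent to $2x\coth(ax)\le1+x^2+y^2$. Since $s\coth s\le1+s^2/3$, it holds for all $x>0$ when $a=2/(1+y^2)\le3/2$. So $N(y)\le2/(1+y^2)$ for $|y|\ge3^{-1/2}$. Also
\[
-y\,\partial_y\frac{G(x+iy,1)}x=\frac{4y^2}{(x^2+y^2-1)^2+4y^2}\le1 ,
\]
so $N(y)\le3/2-\log(\sqrt3\,|y|)$ for $|y|\le3^{-1/2}$. Integration gives
\[
\int_{-\infty}^\infty N(y)\,dy\le4\pi/3+5/\sqrt3=2\pi\kappa .
\]

Now write $\zeta=re^{i\alpha}$, $w=se^{i\beta}$ and $\eta=(r-s)/\sqrt{rs}$. Then
\[
|\zeta-w|^2\ge rs\,(\eta^2+(\cos\alpha-\cos\beta)^2),
\]
and therefore $G(\zeta,w)\le G(\cos\alpha+i\eta,\cos\beta)$. By scaling,
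\[
N_w(r)\le(r\cos\beta)^{-1}N(\eta/\cos\beta).
\]
Since $dr/r\le d\eta$, the first claim follows.

The second claim follows from the first when $\beta\ge-\pi/4$. Otherwise $|\zeta-w|^2\ge(r^2+s^2)/4$ for $\alpha\ge0$, so $N_w(r)\le8\,\Re w/(r^2+s^2)$, and we integrate. \qed

\medskip
The second lemma is a standard discretization; compare Ortega-Cerd\`a and Seip \cite{os}. We include the proof because the constant must not depend on $J$.

\begin{lem}\label{atom}
Let $u$ be subharmonic in the plane, with $u(\overline\zeta)=u(\zeta)$. Suppose that $\Delta u/2\pi$ consists of unit atoms on a discrete set $Z$ off the imaginary axis, and a density at most $1$ on that axis. Then there is an entire function $H_0$, real on the real axis, whose zeroes off the imaginary axis are simple and form the set $Z$. With $C$ absolute, it satisfies
\[
\log|H_0|\le u+C\log(2+|\zeta|)\quad\text{everywhere},
\]
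\[
\log|H_0|\ge u-C\log(2+|\zeta|)\quad\text{for }|x|\ge1 .
\]
\end{lem}

\pf Let $M(s)$ be the mass of the segment $[0,is]$. Let $P_0$ and $P_1$ be the integrals of $\log|1+\zeta^2/s^2|$ over $s>0$ against $dM$ and $d\lfloor M\rfloor$ respectively. The Riesz measure of $u-P_0+P_1$ consists of unit atoms, so this function equals $\log|H_0|$ for an entire $H_0$. By symmetry, a unimodular constant makes $H_0$ real on the real axis.

For $|x|\ge1$, integration by parts gives
\[
P_1-P_0=\int_0^\infty(M-\lfloor M\rfloor)\,
\Re\Bigl(\frac1{s+i\zeta}+\frac1{s-i\zeta}-\frac2s\Bigr)ds .
\]
The expression in parentheses equals $-2\zeta^2/(s(s^2+\zeta^2))$, and $0\le M-\lfloor M\rfloor\le\min(1,s)$. So the ranges $s\le1/2$ and $s\ge2|\zeta|$ contribute $O(1)$. The remaining range contributes $O(\log(2+|\zeta|))$, because $|s\pm i\zeta|\ge\max(1,|s\mp y|)$.

Finally, $P_1$ increases with $|x|$ and $|\partial_xP_0|\le\pi$. This extends the upper bound to $|x|<1$. \qed

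\section{Conclusions and Open Questions}

Let $\tau$ be the infimum of the numbers $a$ such that every stable queue satisfying (\ref{bdef}) has radii $r_n\to\infty$ for which $S_{r_n}(t)$ converges for all $t>ab$. The queues treated in \cite{wenocur} allow $a=0$. Theorems \ref{main} and \ref{upper} show that in general
\[
1/400\le\tau\le1/7 .
\]
Thus the difficulty at small $t$ is more than a matter of slow convergence. Even with Poisson arrivals and a smooth service density, no rule for choosing the truncation radius can recover the tail there.

We have not determined $\tau$, and neither constant is optimized. The density in Theorem \ref{main} is built for one given load, and the theorem makes no claim about other loads. It concerns sums ordered by modulus, and does not rule out rearrangements or other summation methods.

\end{document}
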